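# A tight bound, relative to 3-coloring, for combinatorial filter reduction on chordal compatibility graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** If it is easy to group a filter's states into compatible sets, how hard is it to keep the result deterministic? Zhang and Shell's parameterized algorithm for filter reduction combines clique covering with an enumeration over zipper constraints, but its parameters bound the number of states. We show that the clique-cover parameters can be dropped when the compatibility graph is chordal, and we determine the price.

Let $x$ count the states occurring in zipper constraints. Let $\sigma$ be the infimum of the $s$ for which 3-coloring $N$-vertex graphs takes time $2^{O(N^s)}$. On chordal graphs, the infimum of the $g$ for which filter reduction takes time $2^{O(2^{gx})}$, times a polynomial, is exactly $\sigma$. With $p$ zipper pairs, a factor $2^{2^{\sqrt{2p}}p^{O(1)}}$ suffices. The constant $\sqrt2$ can be lowered if and only if $\sigma<1$, and made arbitrarily small if and only if $\mathsf{NP}\subseteq\mathsf{SUBEXP}$. The lower bounds hold on split graphs for which the enumeration has only two cases. We also prove NP-hardness on perfect graphs with two zipper constraints, and on interval graphs with one non-repairable pair.

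## 1 Introduction

A combinatorial filter is a finite-state device that turns a robot's observations into estimates or actions. Its smallest equivalent form tells a designer how much the robot has to remember. Finding that form involves two decisions. States must be grouped into compatible sets, and the groups must be chosen so that every observation sends each group into a single group. The first decision is a clique cover problem, and the second is expressed by *zipper constraints*. This paper measures the cost of the second when the first is easy.

### 1.1 Related Work

Filter reduction is NP-hard [4], as is the older problem of minimizing incompletely specified machines [6, 7]. Saberifar et al. [5] studied special cases and several parameters. Zhang and Shell expressed the problem as a constrained clique cover [2]. They then showed that this cover problem is NP-hard on chordal graphs when the number of constraints is unrestricted, and gave a polynomial algorithm for efficiently coverable graphs whose constraints can all be repaired [3].

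The closest work is their parameterized algorithm [1], whose stated running time is

$$(2+\ell)^\omega\,2^{(\beta+d)(m+d)\log(m+d)}\,n^{O(1)}.$$

Here $n$, $\beta$ and $m$ are the order, clique number and clique cover number of the compatibility graph. The parameters $\ell$ and $\omega$ are the height and width of an order on the zipper pairs, and $d$ counts the pairs connected by that order to non-repairable ones. Since $n\le\beta m$, fixing these parameters fixes the number of states. The natural improvement would remove $\beta$ and $m$ whenever clique covers can be found efficiently.

Doubly exponential lower bounds for problems in NP include those of Cygan, Pilipczuk and Pilipczuk [8] and Foucaud et al. [9]. From the latter we borrow the idea of naming objects by the members of a Sperner family. Those bounds assume the Exponential Time Hypothesis, which recent preprints report to be false (see [10, 11]). We do not assume it. Our main theorem consists of reductions in both directions, so it holds whatever the complexity of 3-coloring is.

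### 1.2 Contributions

For chordal compatibility graphs, we give an algorithm parameterized only by the number $x$ of zipped states, or only by the number $p$ of zipper pairs. It reduces the problem to $2^{O(x^2)}$ instances of 3-coloring on $2^xx^{O(1)}$ vertices.

Conversely, we encode any $N$-vertex graph in a filter that has a split compatibility graph and only $\log_2N+O(\log\log N)$ zipped states. The two reductions give matching exponents (Theorem 18). In particular, the dependence on $\sqrt p$ is doubly exponential unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$. The hard filters have $\ell=0$ and $\omega=1$, so height and width do not control this cost.

Two further improvements are impossible unless $\mathsf P=\mathsf{NP}$. The algorithm cannot be extended to perfect graphs (Theorem 16), and $p$ cannot be replaced by $d$ (Theorem 15). Our constructions also show that two lemmas of [1] do not hold as stated (Remarks 1 and 2). We use neither lemma.

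## 2 Preliminaries

**Definition 1 (filter).** A *filter* $\mathscr F=(V,v_0,Y,\tau,C,c)$ has a finite state set $V$, an initial state $v_0$, a finite set $Y$ of observations, a partial transition function $\tau:V\times Y\to V$, and an output function $c:V\to C$. All states are assumed reachable. We write $|\mathscr F|$ for the size of its description, and $\tau(K,y)$ for the set of $y$-children of the states in $K$.

> **Problem: Filter Minimization (FM)**
>
> *Input:* A filter $\mathscr F$.
>
> *Output:* A filter with the fewest states that traces every sequence $\mathscr F$ traces, giving the same output on it.

The number of states in a solution is denoted $\operatorname{opt}(\mathscr F)$.

**Definition 2 (closed cover).** Two states are *compatible* if their outputs agree on every sequence traceable from both. These pairs are the edges of the *compatibility graph* $G_{\mathscr F}$. A family of sets *covers* a set $S$ if one of its members contains $S$. A clique cover of $G_{\mathscr F}$ is *closed* if it covers $\tau(K,y)$ for every member $K$ and every $y\in Y$.

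**Lemma 3 ([2, Theorem 24]; cf. [6]).** The least size of a closed cover is $\operatorname{opt}(\mathscr F)$. A closed cover yields, in polynomial time, an equivalent filter with one state per member.

**Definition 4 (zipper parameters [1]).** If a compatible pair $P$ has two distinct $y$-children, forming the pair $P'$, then $(P;P')$ is a *zipper constraint*. The case $P'=P$ is included.

- The *zipper pairs* are the pairs occurring in constraints, and $p$ is their number.
- The set $X$ of *zipped states* is the union of the zipper pairs, and $x=|X|$.
- The graph $H$ has vertex set $X$, and its edges are the zipper pairs.

View the constraints as arcs between pairs. The strongly connected components are called *classes*, and reachability orders them. The longest chain has $\ell+1$ classes and the largest antichain has $\omega$.

A pair is *repairable* if the closed neighborhoods $\mathcal N(\cdot)$ of its two states are comparable by inclusion. The parameter $d$ counts the zipper pairs that are non-repairable, or are upstream or downstream of a non-repairable pair.

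Note that $\sqrt{2p}\le x\le 2p$.

A graph is *chordal* if it has no induced cycle of length at least four. *Split* graphs, whose vertices divide into a clique and an independent set, are chordal, and so are interval graphs. Chordal graphs are perfect.

**Definition 5 (exponents).** All algorithms are deterministic.

- $\sigma$ is the infimum of the $s>0$ such that 3-colorability of $N$-vertex graphs is decidable in time $2^{O(N^s)}$.
- $\gamma_x$ is the infimum of the $g>0$ such that FM on chordal compatibility graphs is solvable in time $2^{O(2^{gx})}|\mathscr F|^{O(1)}$.
- $\gamma_p$ is defined like $\gamma_x$, with $\sqrt{2p}$ in place of $x$.

Exhaustive search gives $\sigma\le1$. Since 3-coloring is NP-complete, $\sigma=0$ exactly when $\mathsf{NP}\subseteq\mathsf{SUBEXP}=\bigcap_{\varepsilon>0}\mathsf{DTIME}(2^{n^\varepsilon})$. An algorithm with running time $2^{N/\operatorname{polylog}N}$ is consistent with $\sigma=1$.

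A decision algorithm also finds colorings, using $O(N^2)$ calls: add edges for as long as the graph remains 3-colorable.

## 3 Zippers on sets

Write $S\Rightarrow S'$ if $S$ is a clique of $G_{\mathscr F}$ with $|S|\ge2$, and some observation $y$ is defined on all of $S$ and maps it bijectively onto $S'$. Every pair inside $S$ or $S'$ is then a zipper pair, so both sets are cliques of $H$. The relation can be computed in time $2^{O(x)}|\mathscr F|^{O(1)}$.

**Lemma 6.** A clique cover is closed if and only if it covers $S'$ whenever it covers $S$ and $S\Rightarrow S'$. In particular, whether a clique cover is closed depends only on the *traces* $K\cap X$ of its members.

*Proof.* Necessity is immediate. For sufficiency, take a member $K$ and an observation $y$. If $|\tau(K,y)|\le1$, this set is covered because every state is. Otherwise, choose one preimage in $K$ for each element of $\tau(K,y)$. The chosen states form a covered set $S$ with $S\Rightarrow\tau(K,y)$. ∎

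The next lemma lets us describe hard instances as graphs with maps. It extends the construction in [3, Theorem 17].

**Lemma 7 (Realization).** Let $G$ be a graph, and let $\mathcal M$ be a list of bijections, each from a clique of $G$ onto a clique of $G$. In polynomial time one can build a filter $\mathscr F$ with three outputs such that:

1. $G_{\mathscr F}$ is $G$ together with two isolated vertices;
2. the zipper constraints are the $(P;f(P))$ with $f\in\mathcal M$ and $P$ a pair in $\operatorname{dom}f$;
3. $\operatorname{opt}(\mathscr F)-2$ is the least size of a clique cover of $G$ that is *$\mathcal M$-closed*, meaning that it covers $f(K\cap\operatorname{dom}f)$ for every member $K$ and every $f\in\mathcal M$.

*Proof.* Give the vertices of $G$ output 0. Add states $r$ and $r'$ with outputs 1 and 2, and make $r$ initial. Use three kinds of observation:

- for each $f\in\mathcal M$, one that acts as $f$;
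- for each non-adjacent pair of $G$, one defined only on that pair, sending its states to $r$ and $r'$;
- for each state $v\ne r$, one defined only on $r$, sending it to $v$.

All states are reachable. The outputs isolate $r$ and $r'$, and the second kind makes non-adjacent vertices incompatible. Adjacent vertices share only observations of the first kind, which lead to adjacent vertices again. They are therefore compatible. This proves items 1 and 2.

An observation of the second or third kind is defined on at most one state of any clique, so it places no condition on a cover. Item 3 now follows from Lemma 3. ∎

## 4 Encoding a graph in few zipped states

The construction has a small clique $X$ and many independent *hosts*, each adjacent to part of $X$. A cover that uses only one clique per host must store a subset of $X$ at each host. Subsets of $X$ can therefore serve as variables, and there are exponentially many of them.

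**Construction 8.** Let $\Gamma$ be a graph with $N$ vertices. Let $t\ge6$ be least with $\binom t{\lfloor t/2\rfloor}\ge N$, and put $k=\lfloor t/2\rfloor$. Take a set $W$ of size $t$, and give the vertices $v$ of $\Gamma$ distinct $k$-element *names* $A_v\subseteq W$. Let

$$Q=\{q_1,q_2,q_3,\mathsf{yes},\mathsf{no}\},\qquad X=W\cup Q\cup\{o,o'\}.$$

The graph $G$ consists of a clique on $X$ and the following pairwise non-adjacent hosts.

| Host | Indexed by | Neighbors |
|---|---|---|
| $h_0$ | | $W\cup\{o,o'\}$ |
| $h_B$ | $B\subseteq W$ with $\lvert B\rvert=k-1$ | $B\cup Q$ |
| $h_{v,i}$ | $v\in V(\Gamma)$ and $i\in\{1,2,3\}$ | $A_v\cup\{q_i,\mathsf{yes},\mathsf{no}\}$ |

Let $\Pi$ be the set of pairs that lie inside $W\cup Q$ or inside $W\cup\{o,o'\}$. Fix $W_0\subseteq W$ of size $k+1$. The list $\mathcal M$ consists of the following bijections, chosen arbitrarily where not specified.

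1. *Pair maps.* For each $P\in\Pi$, a map from $\{o,o'\}$ onto $P$, and its inverse.
2. *Seed maps.* For each $v$, maps from $W_0$ onto each of $A_v\cup\{q_1\}$, $A_v\cup\{q_2\}$, $A_v\cup\{q_3\}$ and $A_v\cup\{\mathsf{yes}\}$.
3. *Edge maps.* For each ordered pair $(v,u)$ of adjacent vertices and each $i$, a map on $A_v\cup\{q_i,\mathsf{yes}\}$. It sends $A_v$ onto $A_u$, fixes $q_i$, and sends $\mathsf{yes}$ to $\mathsf{no}$.
4. *Clash maps.* For each $v$, a map on $A_v\cup\{\mathsf{yes},\mathsf{no}\}$. It fixes $A_v$ pointwise, sends $\mathsf{yes}$ to $q_1$, and sends $\mathsf{no}$ to $q_2$.

Let $\mathscr F_\Gamma$ be the filter given by Lemma 7, and let $\eta$ be the number of hosts.

**Property 9.** The filter $\mathscr F_\Gamma$ is built in polynomial time and has a split compatibility graph. Its zipper pairs form one class, and

$$2^{\sqrt{2p}}\le2^x=O(N\sqrt{\log N}).$$

*Proof.* The central binomial coefficient is $\Theta(2^t/\sqrt t)$, so the minimality of $t$ gives $2^t=O(N\sqrt{\log N})$. There are thus polynomially many hosts and maps. Adding isolated vertices keeps a graph split.

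Every pair in the domain or image of a map belongs to $\Pi$, and the pair maps connect all of $\Pi$ strongly. Hence the zipper pairs are exactly $\Pi$, they form one class, and $x=t+7$. ∎

**Lemma 10.** We have $\operatorname{opt}(\mathscr F_\Gamma)\le\eta+2$ if and only if $\Gamma$ is 3-colorable.

*Proof.* By Lemma 7, we must decide when $G$ has an $\mathcal M$-closed cover by at most $\eta$ cliques.

($\Leftarrow$) Let $\kappa$ be a proper 3-coloring. Form one clique for each host, consisting of the host and the following subset of $X$:

$$T_0=W\cup\{o,o'\},\qquad T_B=B\cup Q,\qquad
T_{v,i}=\begin{cases}A_v\cup\{q_i,\mathsf{yes}\}&\text{if }\kappa(v)=i,\\ A_v\cup\{q_i,\mathsf{no}\}&\text{otherwise.}\end{cases}$$

These cliques cover every vertex. They also cover:

- (a) every subset of $W\cup Q$ with fewer than $k$ elements in $W$;
- (b) every pair in $\Pi$, by $T_0$ or by (a), since $k\ge3$;
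- (c) the sets $A_v\cup\{q_i\}$, $A_v\cup\{\mathsf{yes}\}$ and $A_v\cup\{\mathsf{no}\}$, for all $v$ and $i$.

Items (b) and (c) give closure under the pair maps and the seed maps.

Now apply an edge map for $(v,u)$, or the clash map for $v$, to one of the sets $T$ above. If $A_v\not\subseteq T$, the image is covered by (a). Otherwise $T$ is $T_0$ or some $T_{v,j}$, and there are two cases.

- *The clash map.* The set $T$ does not contain both $\mathsf{yes}$ and $\mathsf{no}$, so the image is covered by (c).
- *The edge map with index $i$.* The image is covered by (c) unless $T$ contains both $q_i$ and $\mathsf{yes}$. In that event $\kappa(v)=i$. Then $\kappa(u)\ne i$, and the image is $T_{u,i}$.

($\Rightarrow$) Take an $\mathcal M$-closed cover by at most $\eta$ cliques. The hosts are independent, so each clique contains exactly one host and each host lies in exactly one clique. Denote the cliques of $h_0$ and $h_{v,i}$ by $K_0$ and $K_{v,i}$.

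The only host adjacent to $o$ or $o'$ is $h_0$. Hence $\{o,o'\}\subseteq K_0$, and no other clique contains $o$. The pair maps force each $\{o,w\}$ with $w\in W$ to be covered, so $W\subseteq K_0$.

The seed maps now force $A_v\cup\{q_i\}$ and $A_v\cup\{\mathsf{yes}\}$ to be covered. The only hosts adjacent to all of $A_v$ and to an element of $Q$ are $h_{v,1},h_{v,2},h_{v,3}$. Therefore $A_v\cup\{q_i\}\subseteq K_{v,i}$ for every $i$, and some $K_{v,i}$ contains $\mathsf{yes}$. Choose such an $i$ as $\kappa(v)$.

Suppose that adjacent vertices $v$ and $u$ both have color $i$. The edge map applied to $K_{v,i}$ forces $A_u\cup\{q_i,\mathsf{no}\}$ to be covered, necessarily by $K_{u,i}$. Thus $K_{u,i}$ contains $A_u\cup\{\mathsf{yes},\mathsf{no}\}$. The clash map then forces $A_u\cup\{q_1,q_2\}$ to be covered. No host is adjacent to all of that set, which is a contradiction. So $\kappa$ is proper. ∎

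**Remark 1.** The equivalence in [2] imposes zipper constraints on all cliques, whereas Lemma 5 of [1] quotes it with constraints on pairs only. The two versions differ. The closed neighborhoods of the $\eta$ hosts cover every zipper pair, so the pairwise optimum of $\mathscr F_\Gamma$ is always $\eta+2$. For $\Gamma=K_4$, Lemma 10 shows that no equivalent filter is that small.

## 5 Connecting covers, slots, and colorings

We now reduce in the opposite direction. Throughout this section $G_{\mathscr F}$ is chordal. The first step removes the states outside $X$, and the second encodes what remains as a coloring problem.

### 5.1 Removing the unzipped states

Fix a perfect elimination ordering, which can be found in polynomial time. Thus, for every $v$, the set $\mathcal N^+(v)$ consisting of $v$ and its later neighbors is a clique. Any clique is contained in $\mathcal N^+(a)$, where $a$ is its first vertex.

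**Definition 11 (slots).** A *slot* is a clique $L\subseteq X$ of $G_{\mathscr F}$, possibly empty. A *filling* of a list of slots $L_1,\dots,L_k$ is a choice of sets $T_i\subseteq L_i$ such that:

1. the union of the $T_i$ is $X$;
2. whenever the $T_i$ cover $S$ and $S\Rightarrow S'$, they cover $S'$.

The following lemma adapts Gavril's greedy clique cover algorithm [12].

**Lemma 12.** In time $2^{O(x^2)}|\mathscr F|^{O(1)}$ one can generate $2^{O(x^2)}$ lists of slots with the following properties.

1. A filling of any generated list of length $k$ yields a closed cover of size at most $k$.
2. Some generated list of length $\operatorname{opt}(\mathscr F)$ has a filling.

*Proof.* For each $A_0\subseteq X$, define a set $A$ with $A\cap X=A_0$ by scanning the vertices in order under this rule:

$(*)$ A vertex $v\notin X$ belongs to $A$ exactly when no earlier $a\in A$ has $v\in\mathcal N^+(a)$.

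Take one slot $X\cap\mathcal N^+(a)$ for each $a\in A$. Append at most $x$ extra slots, in every possible way. This produces $2^{O(x^2)}$ lists.

For item 1, enlarge the set $T$ chosen in the slot of each $a\in A$ to the clique $T\cup(\mathcal N^+(a)\setminus X)$. Keep the sets chosen in the extra slots, and discard empty sets. By $(*)$, these cliques cover every state outside $X$. Their traces are the sets of the filling, so they form a closed cover by Lemma 6.

For item 2, call a list of entries $(a,T)$ with $T\subseteq X\cap\mathcal N^+(a)$ a *layout* if the cliques $T\cup(\mathcal N^+(a)\setminus X)$ form a closed cover. Call $a$ the *anchor* of its entry. An optimal closed cover gives a layout of length $\operatorname{opt}(\mathscr F)$: replace each member by its first vertex and its trace. Among layouts of this length, choose one that maximizes the sum of the positions of the anchors. Let $A$ be its set of anchors.

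We claim that $A$ satisfies $(*)$. Let $v\notin X$. If no earlier anchor $a$ has $v\in\mathcal N^+(a)$, then $v$ must be an anchor in order to be covered. Conversely, suppose that such an earlier anchor exists and that $(v,T)$ is an entry.

- If $\mathcal N^+(v)=\{v\}$, then $T$ is empty and the entry can be deleted. This contradicts optimality.
- Otherwise, let $v'$ be the first vertex of $\mathcal N^+(v)\setminus\{v\}$. That clique is contained in $\mathcal N^+(v')$. Replacing $(v,T)$ by $(v',T)$ keeps every state covered and changes no trace. This contradicts the choice of layout.

The claim follows. Next, the cliques $\mathcal N^+(a)\setminus X$ for $a\in A$, together with the singletons of $X$, form a closed cover by Lemma 6. Hence $\operatorname{opt}(\mathscr F)\le|A|+x$. The layout therefore has one entry for each $a\in A$ and at most $x$ further entries. Its slots $X\cap\mathcal N^+(a)$ form a generated list, and its sets $T$ fill that list. ∎

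### 5.2 Filling slots by coloring

The relation $\Rightarrow$ may have quadratically many members in the number of subsets of $X$. We therefore need an encoding in which implications cost edges but no vertices.

**Lemma 13.** Let a CNF formula have at most $N$ variables, at most $N$ clauses with three literals, and any number of clauses with one or two literals. In polynomial time one can build a graph with $O(N)$ vertices that is 3-colorable exactly when the formula is satisfiable. A coloring yields a satisfying assignment.

*Proof.* Apply the standard reduction [13] to the three-literal clauses. It has a triangle that fixes colors $\mathsf T,\mathsf F,\mathsf B$, one vertex for each literal, and a constant-size gadget for each clause. The colorings of the literal vertices that extend to the whole graph are exactly the assignments satisfying those clauses.

For each literal $\lambda$, add a path $\bar\lambda,\lambda',\lambda''$. Use edges to the triangle to restrict $\lambda'$ to $\{\mathsf T,\mathsf B\}$ and $\lambda''$ to $\{\mathsf F,\mathsf B\}$. If $\lambda$ is false, then $\lambda'$ must have color $\mathsf B$ and $\lambda''$ must have color $\mathsf F$. If $\lambda$ is true, they may have colors $\mathsf T$ and $\mathsf B$. The single edge $\lambda''\mu$ therefore enforces the clause $\lambda\vee\mu$. For a unit clause, take $\mu=\lambda$. ∎

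To obtain a bound in terms of $p$, we will treat the sparse part of $H$ by enumeration. Fix $X'\subseteq X$. Call a clique of $H$ *light* if it is not contained in $X'$; singletons count as cliques. Let $\nu$ be the number of light cliques.

**Lemma 14.** Given a list from Lemma 12, one can generate $2^{O(x\nu)}$ graphs, each with $2^{|X'|}x^{O(1)}$ vertices, in time $2^{O(x+x\nu)}|\mathscr F|^{O(1)}$. The list has a filling exactly when one of the graphs is 3-colorable, and a coloring yields a filling.

*Proof.* Consider a filling. For each light clique that it covers, choose one slot whose set contains that clique, and call the slot *pinned*. In every other slot, replace $T_i$ by $T_i\cap X'$. The same cliques of $H$ are covered as before, so the result is still a filling.

Equal slots are interchangeable. We may thus enumerate the pinned part as a list of at most $\nu$ pairs $(L,T)$, with $T\subseteq L\subseteq X$, whose first components form a sub-multiset of the slots. There are $2^{O(x\nu)}$ choices. Fix one. It remains to choose subsets of $X'$ for the unpinned slots, and these choices cannot affect which light cliques are covered.

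Put $M=2^{|X'|}$. For each $R\subseteq X'$, introduce two Boolean variables. The variable $\mathit{use}_R$ says that $R$ is placed in an unpinned slot, and $\mathit{cov}_R$ says that $R$ is covered. We impose three groups of conditions.

*Coverage.* For every $R\subseteq X'$, require

$$\mathit{cov}_R\iff \mathit{use}_R\ \vee\ [R\text{ lies in a pinned set}]\ \vee\bigvee_{w\in X'\setminus R}\mathit{cov}_{R\cup\{w\}}.$$

By downward induction on $|R|$, the variable $\mathit{cov}_R$ is true exactly when $R$ lies in a used or pinned set.

*Capacity.* Let $\operatorname{cap}(R)$ be the number of unpinned slots $L$ with $L\cap X'=R$, truncated at $M$. For each $w\in X'\setminus R$, introduce an integer $f(R,w)\in[0,M]$, written in binary. For every $R$, require

$$0\le \mathit{use}_R+\sum_{w\in R}f(R\setminus\{w\},w)-\sum_{w\in X'\setminus R}f(R,w)\le\operatorname{cap}(R).$$

These conditions describe an integral flow directed upward in the subset lattice. One unit starts at each used set, and at most $\operatorname{cap}(R)$ units end at $R$. By path decomposition, such a flow exists exactly when the used sets can be assigned to distinct unpinned slots containing them. There are at most $M$ used sets, so the truncations lose nothing. Unassigned slots receive the empty set.

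*Closure.* Require $\mathit{cov}_{\{w\}}$ for every $w\in X$. Require $\mathit{cov}_S\to\mathit{cov}_{S'}$ whenever $S\Rightarrow S'$. For a light clique, $\mathit{cov}$ denotes the constant determined by the pinned sets. If a condition on constants fails, discard this choice of pinned part.

The solutions of these conditions give exactly the required fillings. The first two groups consist of $2M$ conditions, each checked by a circuit of size $x^{O(1)}$. With one new variable per gate, they become $Mx^{O(1)}$ clauses of at most three literals. The third group has only clauses with one or two literals. Lemma 13 completes the proof. ∎

## 6 Repairable constraints and perfect graphs

Before assembling the algorithm, we show that neither its parameter nor its graph class can be relaxed in the most obvious way. All maps in this section have two-element domains, so the hardness results also hold for the pairwise cover problem of [1]. The first part of the next theorem extends the repair argument of [3, Lemma 20].

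**Theorem 15.** On chordal compatibility graphs, FM is solvable in polynomial time when $d\le1$. It is NP-hard on interval graphs when $d=2$, even with one non-repairable pair, $m=9$, $\ell=0$ and $\omega=2$.

*Proof.* Suppose $d\le1$. Compute a minimum clique cover [12] and enlarge its members to maximal cliques. We show that it is closed.

Let $S$ be covered, with $S\Rightarrow S'$. Choose $S_0\subseteq S'$ to contain one state for each inclusion-minimal neighborhood occurring in $S'$. Every pair in $S_0$ is a non-repairable zipper pair, so $|S_0|\le2$. If $|S_0|=2$, its preimage in $S$ is also counted by $d$, and hence equals $S_0$. In either case, some member $K$ contains $S_0$. Each $w\in S'$ has $\mathcal N(w)\supseteq\mathcal N(u)\supseteq K$ for some $u\in S_0$. Since $K$ is maximal, $S'\subseteq K$. Lemma 6 applies.

For hardness, take a graph $\Gamma$ with at least one edge. Let $G$ have three components, each an interval graph:

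- a path $a_1a_2a_3a_4$;
- a triangle $b_1b_2b_3$ with a further edge $b_3b_4$;
- a clique on $V(\Gamma)$, completely joined to three independent vertices.

Put $P_0=\{a_2,a_3\}$, $P_1=\{b_1,b_3\}$ and $P_2=\{b_2,b_3\}$. Use maps in both directions between $P_0$ and $P_1$, and between $P_2$ and each edge of $\Gamma$. The zipper pairs form two unrelated classes. Only $P_0$ is non-repairable, so $d=2$. The components have clique cover numbers 2, 2 and 3, so the filter from Lemma 7 has $m=9$.

Consider an $\mathcal M$-closed cover of $G$ by seven cliques. It uses $\{a_1,a_2\}$ and $\{a_3,a_4\}$ on the path, so it covers neither $P_0$ nor, by closure, $P_1$. In the second component, one clique contains $b_4$ and so avoids $b_1$ and $b_2$. The other contains $b_1$ and must therefore avoid $b_3$. Thus $P_2$ is not covered, and neither is any edge of $\Gamma$. The last three cliques give a 3-coloring of $\Gamma$.

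Conversely, given a 3-coloring, add one of the three independent vertices to each color class. Together with $\{a_1,a_2\}$, $\{a_3,a_4\}$, $\{b_1,b_2\}$ and $\{b_3,b_4\}$, these cliques cover $G$. They cover no zipper pair, so the cover is $\mathcal M$-closed. ∎

**Remark 2.** Item 2 of [1, Lemma 19] asserts that a repair breaks only constraints whose sources are among the pairs being repaired. In this example, repairing the class of $P_2$ adds $b_3$ to $\{b_1,b_2\}$. That also covers $P_1$, which breaks the constraint $(P_1;P_0)$ in the other class.

**Theorem 16.** FM is NP-hard on perfect compatibility graphs, even with two zipper constraints and $m=6$.

*Proof.* It is NP-complete to decide whether a partial 3-coloring of a bipartite graph extends to a proper 3-coloring [14]. Given an instance, add vertices $l_1,l_2,l_3$ on the left and $r_1,r_2,r_3$ on the right, with an edge $l_ir_j$ whenever $i\ne j$. Join each vertex precolored $i$ to the two new vertices on the opposite side whose indices differ from $i$. Call the resulting bipartite graph $J$.

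Suppose that a 3-coloring of $J$ makes both $\{l_1,r_1\}$ and $\{l_2,r_2\}$ monochromatic. After renaming colors, $l_i$ and $r_i$ have color $i$ for all three indices. So $J$ has such a coloring exactly when the original precoloring extends.

Let $G$ be the complement of the disjoint union of $J$ and a triangle, together with a separate edge $U$. This graph is perfect and has clique cover number 4. Use two maps, from $U$ onto $\{l_1,r_1\}$ and from $U$ onto $\{l_2,r_2\}$.

A cover by four cliques must use $U$ as one member. The other three are independent sets in $J$ that cover its vertices, apart from their vertices in the triangle. The cover is $\mathcal M$-closed exactly when both target pairs are covered. These pairs are disjoint, so such a cover exists exactly when $J$ has a coloring of the required kind. Apply Lemma 7. ∎

## 7 Main result: the optimal exponent

Algorithm 1 combines the reductions of Section 5.

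> **Algorithm 1: FM on chordal compatibility graphs**
>
> *Input:* A filter $\mathscr F$ and a set $X'\subseteq X$.
>
> 1. Generate the slot lists of Lemma 12 and process them in order of increasing length.
> 2. For each list, generate the graphs of Lemma 14 and test them for 3-colorability.
> 3. At the first success, convert a coloring to a filling, the filling to a closed cover, and the cover to a filter. Return that filter.

**Lemma 17.** Algorithm 1 solves FM when $G_{\mathscr F}$ is chordal. It tests $2^{O(x^2+x\nu)}$ graphs, each with $2^{|X'|}x^{O(1)}$ vertices. Its remaining work takes time $2^{O(x^2+x\nu)}|\mathscr F|^{O(1)}$.

*Proof.* By Lemmas 12 and 14, the first success occurs on a list of length at most $\operatorname{opt}(\mathscr F)$, and it yields a closed cover no larger than that list. Lemma 3 gives a minimum filter. The bounds follow by multiplying those of Lemmas 12 and 14. ∎

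**Theorem 18.** The exponents of Definition 5 satisfy

$$\gamma_x=\sigma\qquad\text{and}\qquad\sigma\le\gamma_p\le\sqrt\sigma.$$

Both statements remain true if FM is restricted to filters with three outputs, a split compatibility graph, $\ell=0$ and $\omega=1$.

*Proof.* Suppose that FM on the restricted filters is solvable in time $2^{O(2^{gx})}|\mathscr F|^{O(1)}$, or in time $2^{O(2^{g\sqrt{2p}})}|\mathscr F|^{O(1)}$. Run the algorithm on $\mathscr F_\Gamma$. By Property 9 and Lemma 10, it decides 3-colorability in time $2^{O((N\sqrt{\log N})^g)}$. Hence $\sigma\le g$, which proves both lower bounds.

For the upper bounds, suppose that 3-coloring takes time $2^{O(N^s)}$, where $s>0$. Taking $X'=X$ gives $\nu=0$, and Algorithm 1 runs in time

$$2^{2^{sx}x^{O(1)}}|\mathscr F|^{O(1)}.$$

Thus $\gamma_x\le s$.

For the bound in $p$, we may assume $p\ge1$. Put $j=\lceil\sqrt{2sp}\,\rceil$. Repeatedly delete a vertex of degree less than $j$ from $H$, and let $X'$ be the set that remains. The remaining graph is empty or has minimum degree at least $j$, so

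$$|X'|\le 2p/j\le\sqrt{2p/s}.$$

A light clique consists of its first deleted vertex and a subset of the fewer than $j$ neighbors that this vertex had when deleted. Hence

$$\nu\le x\,2^{j-1}\le2p\,2^{\sqrt{2sp}}.$$

Algorithm 1 therefore tests $2^{O(p^22^{\sqrt{2sp}})}$ graphs. Each has $2^{\sqrt{2p/s}}p^{O(1)}$ vertices, so it can be tested in time $2^{2^{\sqrt{2sp}}p^{O(1)}}$. The total time is

$$2^{2^{\sqrt s\sqrt{2p}}\,p^{O(1)}}|\mathscr F|^{O(1)},\tag{1}$$

which gives $\gamma_p\le\sqrt s$. Taking the infimum over $s$ completes the proof. ∎

**Corollary 19.** For FM on chordal compatibility graphs, the following hold.

1. It is solvable in time $2^{2^{\sqrt{2p}}p^{O(1)}}|\mathscr F|^{O(1)}$.
2. It is solvable in time $2^{O(2^{(1-\varepsilon)\sqrt{2p}})}|\mathscr F|^{O(1)}$ for some $\varepsilon>0$ if and only if 3-coloring is solvable in time $2^{O(N^{1-\delta})}$ for some $\delta>0$.
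3. It is solvable in time $2^{O(2^{\varepsilon\sqrt p})}|\mathscr F|^{O(1)}$ for every $\varepsilon>0$ if and only if $\mathsf{NP}\subseteq\mathsf{SUBEXP}$.
4. It is NP-hard even when $\ell=0$, $\omega=1$ and $p=O(\log^2|\mathscr F|)$. Unless NP has quasi-polynomial-time algorithms, it is not solvable in time $2^{p^{O(1)}}|\mathscr F|^{O(1)}$.

*Proof.* Item 1 is (1) with $s=1$. By Theorem 18, $\gamma_p<1$ exactly when $\sigma<1$, and $\gamma_p=0$ exactly when $\sigma=0$. These are items 2 and 3. Item 4 follows from Property 9 and Lemma 10. ∎

## 8 Conclusion and outlook

On chordal compatibility graphs, the zipper constraints alone determine how hard filter reduction can be. Their cost comes from deciding which *sets* of zipped states to merge. These decisions can encode an exponentially larger graph even when all zipper pairs lie in one class. Unless $\mathsf P=\mathsf{NP}$, bounding the number of constraints does not suffice on perfect graphs, and repairable pairs cannot be left out of the count even on interval graphs.

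Two questions remain. Theorem 18 determines $\gamma_x$ in every case, but it determines $\gamma_p$ exactly only when $\sigma$ is 0 or 1. Also, Construction 8 uses polynomially many observations. It would be useful to know how the bounds change for a fixed observation alphabet.
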